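# A DIRECT PROOF OF ROSENBLATT'S THEOREM ON THE MAXIMAL DEVIATION OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

> Rosenblatt (*Ann. Probability* 1976, 1009–1015) found the limit law of the largest normalized deviation of a $k$-dimensional kernel density estimate from its mean. We give a short, self-contained proof that uses neither a Gaussian coupling nor the extreme value theory of Gaussian fields. It applies for every $k\ge1$ to a continuously differentiable weight function of bounded support, a density that is positive and Lipschitz near the unit cube, and bandwidths $b\to0$ with $nb^k/|\log b|^3\to\infty$. These conditions are weaker than the original ones.

*AMS subject classifications.* Primary 60G70; Secondary 62G07.
*Key words and phrases.* Kernel estimate, Gumbel law, Poisson process, harmonic mean formula.

**1. Introduction.** Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R^k$. A weight function $w$ and a bandwidth $b=b(n)$ define the estimate

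$$f_n(x)=\frac1{nb^k}\sum_{j=1}^n w\Big(\frac{x-X_j}{b}\Big).\tag{1}$$

Rosenblatt [13, Theorem 2] showed that

$$\tilde M_n=\max_{x\in[0,1]^k}\Big(\frac{nb^k}{f(x)}\Big)^{1/2}|f_n(x)-Ef_n(x)|,\tag{2}$$

suitably centered and scaled, has the limiting distribution function $\exp(-2e^{-x})$. He assumed that $f$ is positive, that $w$ has bounded support, that both are of class $C^k$, and that $b=n^{-\delta}$ with $0<\delta<1/(k(k+1))$. Theorem 2 below contains this result.

The proof in [13] rests on two substantial theorems: the strong approximation of Csörgő and Révész [8], and the limit law of Bickel and Rosenblatt [3] for the maximum of a stationary Gaussian field. The one-dimensional argument in [2] has the same plan. Rio [12] and Chernozhukov, Chetverikov and Kato [7] later gave couplings accurate enough for all $0<\delta<1/k$. After any such coupling the Gaussian maximum must still be analyzed, usually by Pickands' double sum method and a comparison inequality (see [10]).

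We work instead from the harmonic mean formula of Aldous [1]. Siegmund and Yakir [14] use a likelihood ratio version of it. Bisewski, Hashorva and Shevchenko [4] state it with a general weight, and show for a family of weights that the resulting Pickands constant does not depend on the choice. The work closest to ours is that of Nardi, Siegmund and Yakir [9]. They obtain a refined tail expansion for smoother, nearly Gaussian fields on a fixed domain by exponential tilting, localization, Taylor expansion and a multivariate normal approximation. Related tail approximations appear in [6] and [11].

The simplification here comes from the choice of weight. We multiply the exponential by a probability density whose Fourier transform has bounded support. Such functions are a classical device for local limit theorems (see [5, Chapter 10]). With this weight, one Gaussian integral gives the size of the tail, the limit law of the field near a high point, and all the moment bounds required. The passage from a fixed cube to (2) then uses the standard methods of Poissonization and blocking.

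Apart from the basic theory of weak convergence, we need two elementary facts. The first is Campbell's formula, which follows by conditioning on the number of points.

**THEOREM A.** *Let $\Pi$ be a Poisson process with mean measure $\mu$. If $g$ is a bounded measurable complex function vanishing outside a set of finite measure, then*
$$E\exp\int g\,d\Pi=\exp\int(e^g-1)\,d\mu .$$

The second is a case of Morrey's inequality.

**THEOREM B.** *If $\zeta$ is of class $C^1$ on a closed cube $U\subset\mathbb R^k$ of side $\ell$, then*
$$\max_U\zeta-\min_U\zeta\le4(k\ell)^{1/2}\|\nabla\zeta\|_{L^{2k}(U)}.$$

To see this, integrate along segments from $h\in U$. The mean of $\zeta$ differs from $\zeta(h)$ by at most $k^{1/2}\ell\int_0^1\gamma(s)\,ds$, where $\gamma(s)$ is the mean of $|\nabla\zeta|$ on $h+s(U-h)$. Hölder's inequality gives $\gamma(s)\le(s\ell)^{-1/2}\|\nabla\zeta\|_{L^{2k}(U)}$.

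Our hypotheses, for any $k\ge1$, are these.

C1. The density $f$ is positive and Lipschitz on a neighborhood of $[0,1]^k$.

C2. The function $w$ is of class $C^1$ on $\mathbb R^k$, has bounded support, and is not identically zero.

C3. As $n\to\infty$, $b\to0$ and $nb^k/|\log b|^3\to\infty$.

Put

$$\lambda=\int w^2,\qquad \Sigma=\frac1{2\lambda}\Big(\int\partial_iw\,\partial_jw\Big)_{i,j},\qquad H_2=\pi^{-k/2}(\det\Sigma)^{1/2},\qquad\kappa=\frac{H_2}{\sqrt{2\pi}},\tag{3}$$

and $q(h)=h\cdot\Sigma h$. Dividing $w$ by $\lambda^{1/2}$, we take $\lambda=1$ in the proofs. The letters $c,C$ denote positive constants that do not depend on $n$, and estimates are asserted for large $n$.

The function $r(s)=\int w(x+s)w(x)\,dx$ is even, has bounded support, and is of class $C^2$ with Hessian $-2\Sigma$ at the origin. A nonzero function of bounded support cannot be constant along a direction, nor equal to plus or minus a nontrivial translate of itself. Hence $\Sigma$ is positive definite and $|r(s)|<1$ for $s\ne0$. It follows that

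$$\begin{gathered}1-r(s)=q(s)+o(|s|^2)\quad(s\to0),\qquad|\nabla r(s)|\le C|s|,\qquad\min r>-1,\\ 1-r(s)\ge c|s|^2\quad\text{on each bounded set.}\end{gathered}\tag{4}$$

We first study a Poisson field on a fixed cube $Q=[0,\ell]^k$. Write $w_s(x)=w(s-x)$, and let $\Gamma$ be a ball containing the supports of all $w_s$, $s\in Q$. Let $\Pi$ be a Poisson process with intensity $N\rho(x)$ and let $u$ be a level. Here $N,\rho,u$ depend on $n$ in such a way that

$$u\to\infty,\qquad u^3N^{-1/2}\to0,\qquad u^2\sup_\Gamma|\rho-1|\to0.\tag{5}$$

From now on $g$ denotes a bounded measurable function vanishing off $\Gamma$. Set

$$I(g)=N^{-1/2}\Big(\int g\,d\Pi-N\int g\rho\Big),\qquad Y(s)=I(w_s).\tag{6}$$

The field $Y$ is of class $C^1$ on $Q$. Let $A=A_n$ be any event with

$$\{\max_QY\ge u,\ \min_QY>-u\}\subset A\subset\{\max_QY\ge u\}.\tag{7}$$

Our main task is to show that

$$P(A)\sim\kappa\,\ell^ku^{k-1}e^{-u^2/2}.\tag{8}$$

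By Theorem A, Taylor's formula and (5),

$$Ee^{I(g)}=\exp\Big\{N\int\Big(e^{g/\sqrt N}-1-\frac g{\sqrt N}\Big)\rho\Big\}=\exp\Big\{\frac12\int g^2+o(1)\Big\},\tag{9}$$

uniformly over complex $g$ with $\|g\|_\infty\le Cu$, for any fixed $C$. This is the only distributional property of $\Pi$ used in proving (8).

To define the weight, let $\varphi(\tau)=(1-|\tau|)_+^2$ and

$$\omega(y)=\frac1{2\pi}\int\varphi(\tau)e^{i\tau y}\,d\tau=\frac{2(y-\sin y)}{\pi y^3},\qquad\Psi(y)=e^y\omega(y).\tag{10}$$

Then $\omega$ is a strictly positive probability density with characteristic function $\varphi$. The function $\Psi$ is continuous, satisfies $0<\Psi(y)\le e^y$, and is bounded away from zero on $[-1,\infty)$. For $t\in Q$ put $y_t=u(Y(t)-u)$, and let $P_t$ be the probability with density $\Psi(y_t)/E\Psi(y_t)$ relative to $P$. Write $1_A=S\cdot1_A/S$, with $S$ as below, and apply Fubini's theorem. This gives the harmonic mean formula

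$$P(A)=u^k\int_QE\Psi(y_t)\;E_t\Big[\frac{1_A}{S}\Big]\,dt,\qquad S=u^k\int_Q\Psi(y_s)\,ds.\tag{11}$$

The measure $P_t$ can be read off from (9). Write
$$\alpha=\int gw_t,\qquad Z(g)=I(g)-u\alpha,$$
so that $Z$ is linear in $g$. Fix a real $\sigma$, and let $g$ be complex with $\|g\|_\infty\le C$. Use (10), and then apply (9) to $(1+i\tau)uw_t+g$. This is permitted because $\varphi$ has bounded support. We find

$$\begin{aligned}E\big[\Psi(y_t)e^{i\sigma y_t+Z(g)}\big]&=\frac1{2\pi}\int\varphi(\tau-\sigma)\,Ee^{(1+i\tau)y_t+Z(g)}\,d\tau\\&=\frac{e^{-u^2/2}}{2\pi}\int\varphi(\tau-\sigma)\exp\Big\{-\frac{u^2\tau^2}2+iu\tau\alpha+\frac12\int g^2+o(1)\Big\}\,d\tau.\end{aligned}\tag{12}$$

Substitute $v=u\tau$. The integrand is then bounded by $Ce^{-v^2/2+C|v|}$, and $\varphi(v/u-\sigma)\to\varphi(\sigma)$. Evaluating the Gaussian integral, first with $\sigma=0$ and $g=0$ and then in general, we obtain

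$$E\Psi(y_t)\sim(2\pi)^{-1/2}u^{-1}e^{-u^2/2},\tag{13}$$

$$E_te^{i\sigma y_t+Z(g)}=\varphi(\sigma)\exp\Big\{\frac12\Big(\int g^2-\alpha^2\Big)\Big\}+o(1).\tag{14}$$

Both relations are uniform in $t\in Q$, and the second is uniform in $\|g\|_\infty\le C$.

We draw two consequences from (14). Let $\nabla w_t=(\nabla w)(t-\cdot)$ and $V=Z(\nabla w_t)$, with $Z$ acting on each coordinate. The choice $g=i\theta\cdot\nabla w_t$ has $\alpha=0$ and $\int g^2=-2q(\theta)$. Therefore, under $P_t$, *the pair $(y_t,V)$ converges in law to an independent pair, the first member having density $\omega$ and the second being $N(0,2\Sigma)$.* Next, $E_te^{\pm Z(g)}\le C$ for real $g$ with $\|g\|_\infty\le1$. By homogeneity, for all real $g$ and all $p\ge1$,

$$E_t|Z(g)|^p\le C_p\|g\|_\infty^p.\tag{15}$$

In view of (11) and (13), relation (8) will follow by bounded convergence once we show that $E_t[1_A/S]$ is bounded uniformly in $t$ and tends to $H_2$ at each interior point $t$ of $Q$.

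For this purpose magnify the field about $t$. On the cube $\Delta=u(Q-t)$ let $\chi(h)=y_{t+h/u}$, so that $S=\int_\Delta\Psi(\chi(h))\,dh$. Since $Y(s)=ur(s-t)+Z(w_s)$, we have

$$\chi(h)=y_t-u^2\{1-r(h/u)\}+V\cdot h+\zeta(h),\tag{16}$$

where $\zeta(0)=0$ and $\nabla\zeta(h)=Z(\nabla w_{t+h/u}-\nabla w_t)$. We measure the remainder $\zeta$ by
$$D=\Big(\int_\Delta\frac{|\nabla\zeta(h)|^{2k}}{(1+|h|)^{2k}}\,dh\Big)^{1/(2k)}.$$
Let $\varepsilon(\cdot)$ be the modulus of continuity of $\nabla w$, which is bounded and vanishes at $0+$. For $p\ge2k$, Jensen's inequality and (15) give, uniformly in $t$,

$$E_tD^p\le C_p\int_{\mathbb R^k}\frac{\varepsilon(|h|/u)^p}{(1+|h|)^{2k}}\,dh\to0.\tag{17}$$

Any two points $h,h'$ of $\Delta$ lie in a subcube of $\Delta$ of side at most $|h-h'|$. Theorem B on this subcube yields

$$|\zeta(h)-\zeta(h')|\le CD\,|h-h'|^{1/2}(1+|h|+|h'|).\tag{18}$$

The same inequality holds for $V\cdot h+\zeta(h)$ if $D$ is replaced by $K=1+|V|+D$. In particular, by (4) and (16),

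$$\chi(h)\le y_t-c|h|^2+CK(1+|h|)^{3/2},\qquad h\in\Delta.\tag{19}$$

We can now bound $1_A/S$ (compare [9, Lemma 4.3]). Let $h^*$ maximize $\chi$ on $\Delta$. Since $\chi(h^*)\ge\chi(0)=y_t$, (19) gives $|h^*|\le CK^2$. The gradient of $u^2r(h/u)$ has length at most $C|h|$. Hence (16) and (18) imply
$$\chi(h^*)-\chi(h)\le CK^3|h-h^*|^{1/2},\qquad h\in\Delta,\ |h-h^*|\le1.$$
On $A$ we have $\chi(h^*)\ge0$, so $\chi\ge-1$ at all points of $\Delta$ within distance $cK^{-6}$ of $h^*$. At least a fraction $2^{-k}$ of that ball lies in $\Delta$. Since $\Psi$ is bounded away from zero on $[-1,\infty)$,

$$1_A/S\le CK^{6k}.\tag{20}$$

By (15) and (17), $1_A/S$ is therefore bounded in $L^2(P_t)$, uniformly in $t$ and $n$.

To find the limit, fix an interior point $t$, so that $\Delta$ eventually contains any given bounded set. Completing the square gives
$$y_t+V\cdot h-q(h)=m-q(h-z),\qquad z=\tfrac12\Sigma^{-1}V,\quad m=y_t+q(z).$$
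Let $J(m)=\int_{\mathbb R^k}\Psi(m-q(h))\,dh$, a positive continuous function of $m$. We claim that, under $P_t$,

$$\max_\Delta\chi-m\to0\ \text{ and }\ S-J(m)\to0\ \text{ in probability},\qquad P_t(\min_QY>-u)\to1.\tag{21}$$

By (17) there are $\eta_n\to0$ with $P_t(D>\eta_n)\to0$. Since $(y_t,V)$ is tight, it suffices to argue on the event $\{|y_t|+|V|\le\Lambda,\ D\le\eta_n\}$ for fixed $\Lambda$. By (4), (16) and (18), the difference between $\chi(h)$ and $m-q(h-z)$ tends to zero uniformly on this event and for bounded $h$. Both functions equal $y_t$ at $h=0$. Both are at most $C_\Lambda-c|h|^2$, the first of them by (19). As $\Psi$ is continuous and $\Psi(y)\le e^y$, the first two assertions follow. On the same event, (16) and (18) with $|h|\le Cu$ give
$$\min_QY\ge u\min r-C_\Lambda u^{1/2}>-u,$$
which proves the third.

In the limit, $z$ has density $H_2e^{-q(z)}$ and is independent of $y_t$. Thus $m$ converges in law to a variable $m_\infty$ with density

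$$\int H_2e^{-q(z)}\omega(m-q(z))\,dz=H_2e^{-m}J(m).\tag{22}$$

By (7), (21) and the continuous mapping theorem, $1_A/S$ converges in law to $1\{m_\infty>0\}/J(m_\infty)$. The $L^2$ bound allows us to take expectations, and $J$ cancels:
$$E_t[1_A/S]\to\int_0^\infty\frac{H_2e^{-m}J(m)}{J(m)}\,dm=H_2.$$
This proves (8).

The event $\{\max_Q|Y|\ge u\}$ is the disjoint union of $\{\max_QY\ge u,\ \min_QY>-u\}$ and $\{\max_Q(-Y)\ge u\}$. Relation (8) applies to the first, and with $-w$ in place of $w$ it applies to the second. We have proved the following.

**THEOREM 1.** *Let $w$ satisfy* C2 *with $\lambda=1$, let $Q=[0,\ell]^k$ be fixed, and assume* (5). *Then the field* (6) *satisfies*

$$P\big(\max_Q|Y|\ge u\big)\sim2\kappa\,\ell^ku^{k-1}e^{-u^2/2}.\tag{23}$$

We return to the density estimate and assume C1–C3. Set

$$T=1/b,\qquad a_n=(2k\log T)^{1/2},\qquad d_n=a_n+\frac{\log(\kappa a_n^{k-1})}{a_n}.\tag{24}$$

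Fix a real $x$ and take $u=d_n+x/a_n$. Then $u\sim a_n$ and $u^2/2=k\log T+\log(\kappa a_n^{k-1})+x+o(1)$, so that

$$\kappa u^{k-1}e^{-u^2/2}\sim T^{-k}e^{-x}.\tag{25}$$

Choose an integer $R$ such that $w$ vanishes outside $(-R/2,R/2)^k$. With $\xi_j=X_j/b$, put

$$W_l(t)=\{nb^kf(bt)\}^{-1/2}\Big\{\sum_{j\le l}w(t-\xi_j)-nEw(t-\xi_1)\Big\}.\tag{26}$$

Then $\tilde M_n=\max_{[0,T]^k}|W_n|$. Let $\nu$ be a Poisson variable with mean $n$, independent of the observations, and let $M_n^*=\max_{[0,T]^k}|W_\nu|$.

These two maxima are close. Consider the $O(T^k)$ unit lattice cubes $U$ that meet $[-R,T+R]^k$. Let $\nu_U$ count the indices $j$ with $\min(n,\nu)<j\le\max(n,\nu)$ and $\xi_j\in U$. Given $\nu$, this count is binomial with mean at most $Cb^k|\nu-n|$, and so $E(e^{\nu_U}\mid\nu)\le\exp(Cb^k|\nu-n|)$. By Jensen's inequality,
$$E\max_U\nu_U\le E\log\sum_UE(e^{\nu_U}\mid\nu)\le C(\log T+b^kn^{1/2}).$$
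The support of $w(t-\cdot)$ meets a bounded number of these cubes. Hence, by C3,

$$a_nE|\tilde M_n-M_n^*|\le C\Big\{\frac{(\log T)^{3/2}}{(nb^k)^{1/2}}+(b^k\log T)^{1/2}\Big\}\to0.\tag{27}$$

Next let $t_0=t_0(n)$ be any point of $[0,T]^k$. The points $\xi_j-t_0$, $j\le\nu$, form a Poisson process with intensity $N\rho$, where
$$N=nb^kf(bt_0),\qquad\rho(s)=f(bt_0+bs)/f(bt_0).$$
By C1, $\rho=1+O(b)$ on bounded sets, and in the notation of (6) we have $W_\nu(t_0+s)=\rho(s)^{-1/2}Y(s)$. The event $\{\max_{t_0+Q}|W_\nu|\ge u\}$ thus lies between the two events $\{\max_Q|Y|\ge u(1\pm Cb)\}$. Both of these levels satisfy (5) and (25), by C3 and because $bu^2\to0$. Theorem 1 gives, for each fixed $\ell$,

$$P\big(\max_{t_0+[0,\ell]^k}|W_\nu|\ge u\big)\sim2e^{-x}(\ell/T)^k.\tag{28}$$

Since the sequence $t_0(n)$ was arbitrary, this holds uniformly in $t_0\in[0,T]^k$.

Finally, fix an integer $L>R$ and put $\beta=(1-R/L)^k$. Consider the blocks
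$$Lj+[0,L-R]^k,\qquad j\in\{0,\dots,\lfloor T/L\rfloor-1\}^k.$$
On different blocks $W_\nu$ depends on the Poisson points in disjoint regions, so the block maxima are independent. By (28), the probability that $|W_\nu|<u$ on every block tends to $\exp(-2\beta e^{-x})$. The rest of $[0,T]^k$ is covered by $(1-\beta+o(1))T^k$ unit lattice cubes. By (28) again, the probability that $|W_\nu|$ reaches $u$ there is at most $2(1-\beta)e^{-x}+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ gives

$$P\{a_n(M_n^*-d_n)<x\}\to\exp(-2e^{-x}).\tag{29}$$

By (27), $M_n^*$ may be replaced by $\tilde M_n$. Restoring the factor $\lambda$ completes the proof of the main theorem.

**THEOREM 2.** *Let $k\ge1$ and assume* C1–C3. *With the constants* (3) *and* (24), *for every real $x$,*

$$P\Big[a_n\Big(\frac{\tilde M_n}{\lambda^{1/2}}-d_n\Big)<x\Big]\to e^{-2e^{-x}}.\tag{30}$$

*In particular,* (30) *holds under* C1 *and* C2 *when $b=n^{-\delta}$ with $0<\delta<1/k$. In that case $a_n=(2k\log n^\delta)^{1/2}$ and*
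$$d_n=a_n+\frac1{a_n}\Big\{\frac{k-1}2\log\log n^\delta+\log\big((2\pi)^{-1/2}H_2(2k)^{(k-1)/2}\big)\Big\}.$$

These are the constants of [13, Theorem 2], and the assumptions $B_1$ and $B_2$ made there imply C1 and C2. As in [13], the centering $Ef_n$ can be replaced by $f$ when the bias is small. In the present range of bandwidths, two derivatives of $f$ are enough in every dimension.

**COROLLARY.** *Assume* C1 *and* C2. *Suppose also that $f$ is of class $C^2$ near $[0,1]^k$, that $\int w=1$ and $\int s\,w(s)\,ds=0$, and that $b=n^{-\delta}$ with $1/(k+4)<\delta<1/k$. Then* (30) *remains true with $f$ in place of $Ef_n$ in* (2).

Indeed, Taylor's formula gives $Ef_n-f=O(b^2)$ uniformly on $[0,1]^k$, and $a_n(nb^k)^{1/2}b^2\to0$.

The differentiability of $w$ is what makes the high peaks parabolic in (16). The argument therefore does not cover discontinuous weight functions, such as the indicator of a cube or those admitted in the separate one-dimensional Theorem 1 of [13].
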